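# The Price of Low Discrepancy in Signal Recovery under Uncorrelated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider the recovery of a band-limited signal from $n$ samples taken at preassigned times, in the worst case over uncorrelated noise. For signals decaying like $|t|^{-r-1}$, Pawlak and Rafajłowicz announced the mean integrated square error $O(n^{-(2r+1)/(2r+3)})$ for quasi-random sampling. We determine how far this can be improved when the decay comes from a spectrum whose $r$-th derivative has bounded variation. The minimax error is found, up to a logarithmic factor, in terms of the permitted discrepancy and the number of random bits used to select the design. A deterministic design can beat the above rate if and only if its discrepancy is allowed to be of larger order than $n^{-1/(2r+3)}$. If the quasi-random points are instead visited in one of $M$ suitable orders, drawn at random, the optimal error has the exact order $(nM)^{-(2r+1)/(2r+3)}$ for $M$ up to a small power of $n$. In this range each random bit is worth a doubling of the sample size.

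## 1. Introduction

Let $BL$ be the space of real, square integrable signals with spectrum in $[-\pi,\pi]$; this normalization only fixes the unit of time. We observe

$$y_j=f(\tau_j)+z_j,\qquad \mathbf E z_j=0,\qquad \mathbf E z_iz_j=\sigma^2\delta_{ij},\qquad 1\le i,j\le n, \tag{1}$$

and judge an estimate by $MISE(\hat f)=\mathbf E\|\hat f-f\|_2^2$. Nothing else is assumed about the noise.

In this model Pawlak and Rafajłowicz [11] proposed to sample on a rescaled golden-ratio sequence, because its discrepancy is much smaller than that of random points. For $|f(t)|=O(|t|^{-r-1})$ they announced the rate $n^{-\alpha}$, where

$$\alpha=\frac{2r+1}{2r+3},$$

and compared it with the earlier rate $n^{-r/(r+1)}$ of [12], [13]. They also indicated that the decay may be expressed through smoothness of the spectrum.

If only the decay is assumed, a routine argument shows that $n^{-\alpha}$ is optimal (Theorem 2). The natural spectral condition is stronger, and under it low discrepancy becomes an obstacle. When the points are evenly spread and their order is known, the samples of a second, fictitious signal can be hidden in noise that satisfies (1). No estimate can tell which signal is the true one. This can be prevented by letting the points clump, or by randomizing their order. Theorem 1 gives matching bounds for both remedies and for any combination of them.

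Nonlinear estimates are known to outperform linear ones on classes of bounded variation when the noise is independent [9], [2]. Random designs are known to protect against correlated errors [18]. Our noise is already white, so the order of the samples is irrelevant to the performance of linear estimates. Optimal allocation of measurements under Gaussian noise is studied in [3], and optimal noiseless Fourier sampling of Besov classes in [15]. None of these works gives a trade-off between the error and either discrepancy or randomness, and we know of no earlier result of this kind.

Several of our tools are borrowed. Hiding a copy of the signal in the noise, and defeating this by a little randomness, are ideas from the theory of jammed channels [7], [1]. Lemma 2 adapts the chaining argument of [14]. The first part of Lemma 3 is a stratified form of the Fourier subsampling results of [5], [14], obtained by repeated halving as in [16]. Its second part is in the spirit of averaging over a few random isometries [4].

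## 2. Reconstruction Algorithms with Shuffled and Clumped Points

Fix a real $r\ge0$ and $L,\sigma>0$, and put $s=r+1$. Constants $c,C>0$ depend only on $r,L,\sigma$, and $n$ is assumed to exceed such a constant.

Let $\mathcal F_r$ be the class of $f\in BL$ with $|f(t)|\le L|1+it|^{-s}$. This is the uniform version of assumption (F) of [11]. Let $\mathcal V_r\subset\mathcal F_r$ consist of the signals satisfying the following condition.

**(V)** There is a complex measure $\mu$ of total variation at most $L$ such that $(1+it)^sf(t)=\int e^{i\omega t}\mu(d\omega)$.

For integer $r$, condition (V) holds with some $L$ exactly when the $r$-th derivative of the Fourier transform of $f$ has bounded variation on the line.

A *design* with horizon $T$ is a sequence $\tau_1,\dots,\tau_n\in[-T,T]$, with repetitions allowed. Its *discrepancy* is

$$\sup_I\left|\frac{\#\{j:\tau_j\in I\}}{n}-\frac{|I|}{2T}\right|,$$

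where $I$ runs over the subintervals of $[-T,T]$. The *golden points* of [11] are the first $n$ of

$$T\,\mathrm{sgn}(j)\,\mathrm{frac}\big(|j|(\sqrt5-1)/2\big),\qquad j=0,\pm1,\pm2,\dots$$

Their discrepancy is at most $D_n=C_0\log(n)/n$, with an absolute constant $C_0$ [10].

A *$(D,M)$-scheme* is a list of $M$ designs $\tau^1,\dots,\tau^M$, with arbitrary horizons $T_1,\dots,T_M$ and discrepancies at most $D$, together with a random index $J$ independent of the noise. The signal is sampled along $\tau^J$, and the estimate is a function of $J$ and the data. Thus $M=1$ means deterministic sampling, and $D=1$ imposes no constraint. Define

$$R(\mathcal F;D,M)=\inf\ \sup_{f\in\mathcal F}\ \sup_z\ MISE(\hat f).$$

The infimum is over all $(D,M)$-schemes and all estimates. The last supremum is over all noise laws satisfying (1).

We now describe the algorithm; its parameters are chosen in Section 5. Let $\nu$ be either the unit mass at $0$ or Lebesgue measure on $[0,1]$, and put $x_k=\int f(k+u)\nu(du)$. The multiplier $\int e^{i\omega u}\nu(du)$ has modulus at least $2/\pi$ on $[-\pi,\pi]$. Let $\psi\in BL$ have the reciprocal of this multiplier as its Fourier transform there. By the sampling theorem, $f=\sum_kx_k\psi(\cdot-k)$. For a power of two $T$ we take

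$$\hat f=\sum_{-T\le k<T}\hat x_k\,\psi(\cdot-k).$$

For $f\in\mathcal F_r$, Parseval's formula gives

$$MISE(\hat f)\le C\sum_{-T\le k<T}\mathbf E(\hat x_k-x_k)^2+CT^{1-2s}. \tag{2}$$

Split the integers of $[-T,T)$ into the *blocks* $\{0\}$, $\{-1\}$, $[N,2N)$ and $[-2N,-N)$, where $N=1,2,4,\dots,T/2$. A block $B$ of length $N$ is treated as follows.

1. For a power of two $K\le N$, cut $B$ into $K$ equal consecutive *strata*. Select sites $u_1,\dots,u_K$, one in each stratum.
2. Attach $b$ sampling points to each site $u$. They equal $u$ if $\nu$ is the unit mass, and lie in $[u,u+1)$ otherwise.
3. Reserve sets $G_1,\dots,G_K\subset\{1,\dots,n\}$ of $b$ indices each. These sets are disjoint within and across blocks, and are the same in all $M$ designs.
4. Select permutations $p_1,\dots,p_M$ of $\{1,\dots,K\}$. In design $m$, the indices in $G_k$ are spent on the points attached to $u_{p_m(k)}$.

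The index $J$ is uniform, and observations with unreserved indices are ignored. Let $Y_k$ be the mean of the $y_j$, $j\in G_k$. Let $\mathcal B_N\subset\mathbb R^B$ be the convex hull of the vectors

$$\pm(\cos(2\pi lk/N))_{k\in B},\qquad\pm(\sin(2\pi lk/N))_{k\in B},\qquad 0\le l<N.$$

We define $(\hat x_k)_{k\in B}$ as the least-norm minimizer of

$$\sum_{k=1}^K\big(Y_k-v(u_{p_J(k)})\big)^2,\qquad v\in\rho\,\mathcal B_N, \tag{3}$$

where $\rho$ is given by Lemma 1.

## 3. The MISE Bounds and Rates

Put

$$\beta=\frac{(2r+1)(2r+2)}{4r^2+10r+5},$$

so that $\alpha<\beta<(r+1)/(r+2)$. Define

$$\Psi=\min\Big\{(nM)^{-\frac{2r+1}{2r+3}},\ (nMD)^{-\frac{2r+1}{2r+2}}\Big\},\qquad \Psi_0=\min\Big\{n^{-\beta},\ (nD)^{-\frac{r+1}{r+2}}\Big\}.$$

**Theorem 1** *For all $M\ge1$ and $D_n\le D\le1$,*

$$c\,(\Psi+\Psi_0)\le R(\mathcal V_r;D,M)\le C\,(\Psi+\Psi_0\log^8n).$$

The term $\Psi_0$ is of a standard kind and is present already for independent Gaussian noise. The main content of the theorem is the term $\Psi$, which is matched with no logarithmic loss.

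**Corollary 1** *Let $M=1$ and $D_n\le D=D(n)\le1$. Then $R(\mathcal V_r;D,1)=o(n^{-\alpha})$ if and only if $Dn^{1/(2r+3)}\to\infty$. Moreover, for fixed $\delta>(2r+1)/(4r^2+10r+5)$ and $D\le n^{-\delta}$,*

$$R(\mathcal V_r;D,1)\asymp\min\big\{n^{-\alpha},\ (nD)^{-\frac{2r+1}{2r+2}}\big\}.$$

**Corollary 2** *Let $D_n\le D\le n^{-2/5}$. Then*

$$c\big((nM)^{-\alpha}+n^{-\beta}\big)\le R(\mathcal V_r;D,M)\le C\big((nM)^{-\alpha}+n^{-\beta}\log^8n\big).$$

*The upper bound is attained by rearrangements of one set of golden points. In particular, $R(\mathcal V_r;D,M)\asymp(nM)^{-\alpha}$ if $M\le n^\kappa$ with a fixed $\kappa<1/(4r^2+10r+5)$.*

Take, for example, $r=0$, the case of spectra of bounded variation. Golden points in any fixed order cannot do better than $n^{-1/3}$. About $\frac15\log_2n$ random bits spent on their order give $n^{-2/5}$, and a clumped deterministic design gives $n^{-1/2}$, both up to logarithms.

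These gains need both the spectral condition and a nonlinear estimate.

**Theorem 2** *For all $M\ge1$ and $D_n\le D\le1$ we have $R(\mathcal F_r;D,M)\asymp n^{-\alpha}$. The same holds for $\mathcal V_r$ if only estimates that are linear in the data, given $J$, are admitted.*

In particular, no data-independent choice of window in the windowed estimate of [11] improves the worst-case rate. The rate $n^{-\alpha}$ is stated in [11] without proof, and we do not rely on that statement.

## 4. Proofs of the Lower Bounds

Write $\|g\|_A$ for the total variation of $\mu$ when $g(t)=\int e^{i\omega t}\mu(d\omega)$. This norm is invariant under dilations and is not increased by multiplication by $\cos(\omega t+\theta)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g\|_A\le C(\|g\|_2+\|g'\|_2). \tag{4}$$

We also use the bound $\int\min(dP,dQ)\ge\frac12e^{-KL(P,Q)}$, where $KL$ is the Kullback–Leibler divergence [17, Lemma 2.6].

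Fix a smooth real $\chi\ne0$ supported in $[2,3]$. Fix a real Schwartz function $\chi_0$ with integral $1$ and spectrum in $[-1,1]$. Put $\varphi_N=\chi(\cdot/N)*\chi_0$. The functions $\varphi_N(Nu)=\int\chi(u-v/N)\chi_0(v)\,dv$, $N\ge1$, are bounded in the Schwartz space and tend to $\chi$ in $L^2$. Applying (4) after a dilation, we obtain for large $N$

$$\|(1+it)^s\varphi_N\|_A\le CN^s,\qquad\|\varphi_N\|_2^2\ge cN,\qquad|\varphi_N|\le C.$$

Also $|\varphi_N|\le C/N$ on $[-N,N]$.

Let $a=c_0N^{-s}$, where $c_0$ is a small constant, and consider the random pulse

$$g(t)=a\varphi_N(t)\cos(\omega t+\theta).$$

Here $\theta$ is uniform on $[0,2\pi]$, and $\omega$ is independent of $\theta$ with a fixed smooth even density supported in $[-2,2]$. Then $g\in\mathcal V_r$ and $\mathbf Eg(t)=0$. Its covariance is

$$\Gamma(t,t')=\tfrac12a^2\varphi_N(t)\varphi_N(t')\,\mathbf E\cos\omega(t-t').$$

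Hence, with constants independent of $c_0$,

$$|\Gamma(t,t')|\le Ca^2(1+|t-t'|)^{-2},\qquad\mathbf E\|g\|_2^2\ge ca^2N. \tag{5}$$

Fix a $(D,M)$-scheme and an estimate.

**Short horizons.** Suppose that $N\ge n^{1/(2s+1)}$ and $\mathbf P(T_J\le N)\ge1/2$. Take independent Gaussian noise and the two signals $\pm a\varphi_N\in\mathcal V_r$. Given any $J$ with $T_J\le N$, the divergence between the two laws of the data is at most $Cna^2/N^2\le C$. The worst-case error is therefore at least $cN^{1-2s}$.

**The term $\Psi$.** Define $N$ by $N^{1-2s}=\Psi$. Then

$$N=\max\big\{(nM)^{1/(2s+1)},(nMD)^{1/(2s)}\big\},\qquad nMN^{-2s}(D+1/N)\le2.$$

Let $\mathcal M=\{m:T_m>N\}$. By the previous paragraph we may assume that $\mathbf P(J\in\mathcal M)\ge1/2$.

For $m\in\mathcal M$, each unit interval contains at most $n(D+1/N)$ points of $\tau^m$. By (5), the absolute row sums of the matrix $\Gamma_m=[\Gamma(\tau^m_i,\tau^m_j)]$ are at most

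$$Ca^2n(D+1/N)\le2Cc_0^2/M\le\sigma^2/M$$

if $c_0$ is small. Thus $\sigma^2I-\sum_{m\in\mathcal M}\Gamma_m$ is nonnegative definite. Let $z'$ be a centered Gaussian vector with this covariance. Let $g_0,\dots,g_M$ be copies of $g$, independent of each other, of $z'$ and of $J$. The noise

$$z_j=z_j'+\sum_{m\in\mathcal M}g_m(\tau^m_j)$$

satisfies (1) and is independent of $g_0$ and $J$.

Use $g_0$ as the signal. Given $J=m\in\mathcal M$, the data depend on $g_0$ and $g_m$ only through their sum. Hence, conditionally on $J=m$,

$$\mathbf E\|\hat f-g_0\|_2^2=\mathbf E\|\hat f-g_m\|_2^2\ge\tfrac14\mathbf E\|g_0-g_m\|_2^2=\tfrac12\mathbf E\|g\|_2^2\ge c\Psi.$$

The supremum over signals is at least the average over $g_0$, so $R(\mathcal V_r;D,M)\ge c\Psi$.

**The term $\Psi_0$.** Put $T_0=n^{2s/(4s^2+2s-1)}$. Then

$$T_0^{1-2s}=(T_0/n)^{2s/(2s+1)}=n^{-\beta},\qquad n^{1/(2s+1)}\le T_0\le n^{2/5}. \tag{6}$$

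By the bound for short horizons we may assume that $\mathbf P(T_J>T_0)\ge1/2$.

Let $\phi\in BL$ be a Schwartz function with orthonormal translates $\phi(\cdot-2k)$, for instance a dilated Meyer scaling function [8]. For an integer $N$, an amplitude $a$ and uniform signs $\xi_k$, put

$$f_\xi=a\sum_{k=1}^N\xi_k\phi(\cdot-2k).$$

We have $|f_\xi(t)|+|f_\xi'(t)|\le Ca(1+|t|/N)^{-s-1}$. Thus $f_\xi\in\mathcal F_r$ if $a=c_0N^{-s}$. By (4), $f_\xi\in\mathcal V_r$ if $a=c_0N^{-s-1/2}$.

For a given design and independent Gaussian noise, flipping $\xi_k$ produces the divergence $2a^2\sigma^{-2}\sum_j\phi(\tau_j-2k)^2$. Its average over $k$ is at most

$$\frac{Ca^2}{N}\sum_j(1+|\tau_j|/N)^{-2}. \tag{7}$$

Whenever (7) is bounded, the two-point bound in each coordinate and Jensen's inequality give an average error of at least $ca^2N$.

Take $N=\lceil\Psi_0^{-1/(2s)}\rceil$ and $a=c_0N^{-s-1/2}$. Then $N^{2s+1}\ge n/T_0$ and $N^{2s+2}\ge nD$. If $T_J>T_0$, each interval of length $N$ contains at most $n(N/T_0+D)$ points. So (7) is at most $Ca^2n(1/T_0+D/N)\le C$, and the error is at least $cN^{-2s}\ge c\Psi_0$. This proves the lower bound in Theorem 1.

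**The lower bounds in Theorem 2.** Take $N=\lceil n^{1/(2s+1)}\rceil$ and $a=c_0N^{-s}$. For every design, (7) is at most $Ca^2n/N\le C$. This gives the bound $cn^{-\alpha}$ on $\mathcal F_r$.

Next let $\hat f(t)=\sum_jh_j(t)y_j$, given $J$. For the random signal $g$, independent of the noise,

$$\mathbf E(\hat f(t)-g(t))^2\ge\Gamma(t,t)+\sum_j\big(\sigma^2h_j(t)^2-2h_j(t)\Gamma(t,\tau_j)\big)\ge\Gamma(t,t)-\sigma^{-2}\sum_j\Gamma(t,\tau_j)^2.$$

By (5), the integral over $t$ is at least $ca^2N-Cna^4\ge a^2N(c-Cc_0^2)$. For small $c_0$ this is of order $n^{-\alpha}$. ∎

## 5. Proofs of the Upper Bounds

Since $n^{-2\alpha}\le n^{-s/(s+1)}\le\Psi_0$, we may replace $M$ by the largest power of two not exceeding $\min(M,n)$. This affects only the constant in Theorem 1. Put

$$\ell=\log(4n^2),\qquad\gamma_K=864\,\ell^2/\sqrt K.$$

All blocks below have length at most $n$. For $v,w\in\mathbb R^K$ we use the normalized product $\langle v,w\rangle=K^{-1}\sum_kv_kw_k$, its norm $\|v\|$, and the mean $\bar v$.

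**Lemma 1** *There is a constant $C_1$ such that, for every $f\in\mathcal V_r$ and every block $B$ of length $N$, we have $(x_k)_{k\in B}\in\rho\mathcal B_N$ with $\rho=C_1\ell N^{-s}$.*

*Proof.* By (V), $x_k$ is the integral of $e^{i\omega u}w_ke^{i\omega k}$ with respect to $\mu(d\omega)\nu(du)$, where $w_k=(1+i(k+u))^{-s}$. The maximum modulus and the total variation of $w_k$ on $B$ are $O(N^{-s})$. Summation by parts gives

$$\Big|\frac1N\sum_{k\in B}w_ke^{ik\eta}\Big|\le CN^{-s}\min\Big\{1,\frac1{N\,\mathrm{dist}(\eta,2\pi\mathbb Z)}\Big\}.$$

Sum this over $\eta=\omega-2\pi l/N$, $0\le l<N$. It follows that the discrete Fourier coefficients of $(x_k)_{k\in B}$ have absolute sum at most $CN^{-s}\log(2N)$. Since $x_k$ is real, the lemma follows. ∎

Both the sites and the permutations come from the next lemma.

**Lemma 2** *Let $K\le n$, and let $\mathcal B$ be the convex hull of a symmetric set of at most $e^\ell$ vectors in $[-1,1]^K$. Let $X$ be a random bilinear form such that, for all $v,w$ and all real $t$, we have $|X(v,w)|\le2\|v\|_\infty\|w\|_\infty$ and*

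$$\mathbf Ee^{tKX(v,w)}\le\exp\big(t^2K\min\{\|v\|_\infty^2\|w\|^2,\ \|w\|_\infty^2\|v\|^2\}\big). \tag{8}$$

*Then some realization of $X$ satisfies*

$$|X(v,w)|\le\gamma_K(\|v\|+\|w\|)+\gamma_K^2\qquad\text{for all }v,w\in\mathcal B.$$

*Proof.* Write $v\in\mathcal B$ as the expectation of a random generating vector, and average $4^j$ independent copies (Maurey's argument). By Hoeffding's inequality, the average is within $2\sqrt\ell\,2^{-j}$ of $v$ in the maximum norm with probability at least $1-2Ke^{-2\ell}>0$. There are at most $e^{\ell4^j}$ such averages. So every subset of $\mathcal B$ contains a net of at most this size and of radius $4\sqrt\ell\,2^{-j}$ in the maximum norm.

Let $h=\lceil\log_2K\rceil$, so that $h+1\le3\ell$. For each $\eta\in\{1,2^{-1},\dots,2^{-h}\}$ and $0\le j\le h$, fix such a net in $\mathcal B^\eta=\{v\in\mathcal B:\|v\|\le\eta\}$. For $v\in\mathcal B^\eta$ let $v^j$ be a nearest point of the $j$-th net, and let $v^{-1}=0$. Then $\|v^j-v^{j-1}\|_\infty\le12\sqrt\ell\,2^{-j}$. For $v,w\in\mathcal B^\eta$,

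$$X(v^h,w^h)=\sum_{j=0}^h\big[X(v^j-v^{j-1},w^j)+X(v^{j-1},w^j-w^{j-1})\big].$$

For given $\eta$ and $j$, at most $2e^{3\ell4^j}$ different terms can occur. By (8) and Chernoff's bound, each exceeds $72\ell\eta/\sqrt K$ in modulus with probability at most $2e^{-9\ell4^j}$. These probabilities add up to at most $36\ell^2e^{-6\ell}<1$. Fix a realization for which no term exceeds its bound.

Replacing $(v^h,w^h)$ by $(v,w)$ changes $X$ by at most $16\sqrt\ell/K$. Therefore

$$|X(v,w)|\le432\,\ell^2\eta/\sqrt K+16\sqrt\ell/K.$$

For any $v,w\in\mathcal B$, the smallest admissible $\eta$ is at most $2(\|v\|+\|w\|)+1/K$. This gives the claim. ∎

For $v\in\mathbb R^B$, let $v_U\in\mathbb R^K$ be its restriction to the sites, and put $v^\circ=v_U-\overline{v_U}$.

**Lemma 3** *The sites and the permutations can be chosen so that, for all $v,v_1,\dots,v_M\in\mathcal B_N$,*

$$\|v\|\le\|v_U\|+8\gamma_K\mathbf 1_{\{K<N\}}, \tag{9}$$

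$$\Big\|\sum_{m=1}^Mv_m^\circ\circ p_m\Big\|\le\Big(\sum_{m=1}^M\|v_m^\circ\|^2\Big)^{1/2}+6M\gamma_K. \tag{10}$$

*Proof.* Start with all $N$ integers of $B$ as sites. Given $K'$ sites, group them into consecutive pairs and keep one site of each pair according to a random sign $\xi_k$. The normalized product changes by

$$X(v,w)=\frac1{K'}\sum_{k\le K'/2}\xi_k(v_{2k-1}w_{2k-1}-v_{2k}w_{2k}).$$

This form satisfies the hypotheses of Lemma 2, because $\mathbf Ee^{t\xi_k}\le e^{t^2/2}$. For a suitable choice of signs, the norms of every $v\in\mathcal B_N$ on the old and new sites satisfy

$$\|v\|_{\rm old}^2\le\|v\|_{\rm new}^2+2\gamma_{K'}\|v\|_{\rm old}+\gamma_{K'}^2.$$

Hence $\|v\|_{\rm old}\le\|v\|_{\rm new}+3\gamma_{K'}$. Repeating this for $K'=N,N/2,\dots,2K$ leaves one site in each stratum and proves (9).

Next let $p$ be a uniform random permutation of $\{1,\dots,K\}$, and put $X(v,w)=\langle(v-\bar v)\circ p,w\rangle$. The permanent inequality of Carlen, Lieb and Loss [6, Theorem 1.1] states that, for nonnegative functions $F_k$,

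$$\mathbf E\prod_kF_k(p(k))\le\prod_k\big(\mathbf EF_k(p(k))^2\big)^{1/2}.$$

Take $F_k(i)=\exp(tw_k(v_i-\bar v))$ and apply Hoeffding's lemma to each factor. This gives $\mathbf Ee^{tKX(v,w)}\le\exp(t^2K\|v\|_\infty^2\|w\|^2)$. Passing to $p^{-1}$ exchanges the roles of $v$ and $w$. So Lemma 2 applies to this form as well.

Put $\mathcal B^\circ=\{v^\circ/2:v\in\mathcal B_N\}$ and $\gamma=\gamma_K$. We show, by doubling $M$, that

$$\Big\|\sum_{m\le M}w_m\circ p_m\Big\|\le\Big(\sum_{m\le M}\|w_m\|^2\Big)^{1/2}+3M\gamma\qquad(w_m\in\mathcal B^\circ),$$

which is (10). The case $M=1$ is trivial. Given $p_1,\dots,p_M$, apply Lemma 2 to the convex hull of the sets $\mathcal B^\circ\circ p_m$. It has at most $4NM\le e^\ell$ generators, all with mean zero. Let $p$ be the resulting permutation, and set $p_{M+m}=p_m\circ p$.

Put $W=\sum_{m\le M}w_m\circ p_m$ and $V=\sum_{m\le M}w_{M+m}\circ p_m$. Both $W/M$ and $V/M$ lie in the hull, so

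$$|\langle V\circ p,W\rangle|\le M\gamma(\|V\|+\|W\|)+M^2\gamma^2.$$

Consequently,

$$\|W+V\circ p\|^2\le(\|W\|+M\gamma)^2+(\|V\|+M\gamma)^2.$$

The induction hypothesis and the triangle inequality in $\mathbb R^2$ now give

$$\|W+V\circ p\|\le\Big(\sum_{m\le2M}\|w_m\|^2\Big)^{1/2}+4\sqrt2\,M\gamma.$$

Since $4\sqrt2<6$, the induction is complete. ∎

For a block with parameters $N,K,b$, define

$$\epsilon^2=\frac{\sigma^2N}{bK},\qquad H=\min\{N\epsilon^2,\ N^{1/2-s}\epsilon\}.$$

Let $\zeta_k$ be the mean of $f$ over the points attached to $u_k$, minus $x_{u_k}$. This quadrature error vanishes when $\nu$ is the unit mass.

**Lemma 4** *Let $f\in\mathcal V_r$ and $K\epsilon^2\ge H$. With the sites and permutations of Lemma 3, the estimate (3) satisfies*

$$\sum_{k\in B}\mathbf E(\hat x_k-x_k)^2\le C\Big(\frac{K\epsilon^2}M+\ell^6H+N\|\zeta\|^2\Big).$$

*Proof.* Let $e_k$ be the mean of the noise over $G_k$. The vector $e$ is the same for all $M$ designs. By (1), $\mathbf E\|e\|^2=\sigma^2/b$ and $\mathbf E\bar e^2=\sigma^2/(bK)$.

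Let $d_m$ be the value of $(\hat x-x)_U$ when $J=m$. The fitted vector in (3) is a projection onto a convex set, which contains the true vector by Lemma 1. Hence

$$\|d_m\|^2\le\langle e,d_m\circ p_m\rangle+\langle\zeta,d_m\rangle. \tag{11}$$

Put $S^2=\sum_m\|d_m\|^2$. We have $\hat x-x\in2\rho\mathcal B_N$, and in particular $|\bar d_m|\le2\rho$. Summing (11) over $m$, separating the means and using (10), we get

$$S^2\le\|e\|(S+12\rho M\gamma_K)+2\rho M|\bar e|+\sqrt M\,\|\zeta\|\,S.$$

Absorb the terms linear in $S$ into the left side and take expectations:

$$\mathbf E\|d_J\|^2=\frac{\mathbf ES^2}M\le\frac{2\sigma^2}{bM}+\frac{28\rho\gamma_K\sigma}{\sqrt b}+2\|\zeta\|^2.$$

Inequality (11) also gives $\mathbf E\|d_J\|^2\le2\sigma^2/b+2\|\zeta\|^2$. Now $N\sigma^2/b=K\epsilon^2\le N\epsilon^2$ and $N\rho\gamma_K\sigma/\sqrt b\le C\ell^3N^{1/2-s}\epsilon$. The two bounds together yield

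$$N\,\mathbf E\|d_J\|^2\le C\big(K\epsilon^2/M+\ell^3H+N\|\zeta\|^2\big).$$

If $K=N$, this proves the lemma. If $K<N$, then (9) adds a term of order $N\rho^2\gamma_K^2\le C\ell^6N^{1-2s}/K$. In that case $H\le K\epsilon^2<N\epsilon^2$, so $H=N^{1/2-s}\epsilon$. Therefore $N^{1-2s}/K=H^2/(K\epsilon^2)\le H$. ∎

**The upper bound in Theorem 1.** Let $T$ be the largest power of two with $T^{1-2s}\ge\max(\Psi,\Psi_0)$. The last term of (2) is then $O(\Psi+\Psi_0)$. The definition of $\Psi$ and the bound $\Psi_0\ge n^{-s/(s+1)}$ give

$$T^{2s}\le nM\max(1/T,D),\qquad T\le\sqrt n. \tag{12}$$

There are at most $2\ell$ blocks, and their lengths add up to $2T$. It remains to sum the bounds of Lemma 4.

In the first two cases below, $\Psi_0=n^{-\beta}$, so that $T\le T_0$, and we shall have $\epsilon^2\le CT/n$. Bounding the minimum in $H$ by a weighted geometric mean and using (6), we then have

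$$H\le\epsilon^{4s/(2s+1)}\le C\Psi_0,\qquad\epsilon^2\le C\Psi_0. \tag{13}$$

*Case 1: $\Psi_0=n^{-\beta}$ and $D<4/T$.* Use the golden points, Lebesgue measure $\nu$, and $K=N$. Each cell $[k,k+1)$ contains at least $b=\lfloor n/(2T)-nD_n\rfloor\ge n/(4T)$ points. Attach any $b$ of them to the site $k$.

Only $O(\log n)$ points of the cell are left out, so the attached points have discrepancy $O(\log(n)/b)$ within the cell. Koksma's inequality [10] bounds the quadrature error by $Cb^{-1}\log(n)\int_k^{k+1}|f'|$. Since $\|f'\|_2\le\pi\|f\|_2\le C$,

$$\sum_BN\|\zeta\|^2\le C(T\ell/n)^2\le C\ell^2\Psi_0. \tag{14}$$

By (12), $\sum_BK\epsilon^2/M\le CT^2/(nM)\le CT^{1-2s}$. Together with (13), this proves the bound.

*Case 2: $\Psi_0=n^{-\beta}$ and $D\ge4/T$.* Let $\nu$ be the unit mass, and put $q=\lfloor n/(2T)\rfloor$ and $\epsilon^2=\sigma^2/q$. In each block let $K$ be the smallest power of two with

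$$K\ge\max\{1,\ 4N/(DT),\ H/\epsilon^2\}.$$

Then $K\le N$. Take $b=qN/K$, which agrees with the stated value of $\epsilon$. Place the fewer than $2T$ unreserved samples at $0$.

To check the discrepancy, first put $q$ samples at every integer of $[-T,T)$ and the unreserved ones at $0$. The count in any interval $I$ then differs from $n|I|/(2T)$ by at most $q+2T$. Our design is obtained by moving the samples of each stratum to its site. An interval cuts at most two strata, each containing at most $DT/4$ integers. By (12), the discrepancy is at most

$$\frac1{2T}+\frac{2T}n+\frac D4\le\frac5{2T}+\frac D4\le D.$$

We have $K\epsilon^2\le\epsilon^2+8N\epsilon^2/(DT)+2H$. By (12) and (13),

$$\sum_B\frac{K\epsilon^2}M\le\frac{CT}{nMD}+C\ell\Psi_0\le CT^{1-2s}+C\ell\Psi_0,$$

and the bound follows.

*Case 3: $\Psi_0=(nD)^{-s/(s+1)}<n^{-\beta}$.* Here $nD>n^\beta$, so $D_n\le D/2$. Since $s/(s+1)\le(2s-1)/(2s)$, we have $\Psi\le\Psi_0$ and $T^{2s}\le nD$.

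Let $Q$ be the largest power of two not exceeding $nD/(4\ell)$. Then $Q\ge\sqrt{nD}\ge T$. Start from the golden points and relocate $Q$ of them to each block. At most $nD/2$ points move, so the discrepancy remains at most $D$.

Use only the relocated points, with $\nu$ the unit mass and $\epsilon^2=\sigma^2N/Q$. Let $K$ be the smallest power of two with $K\ge\max(1,H/\epsilon^2)$, and put $b=Q/K$. Then

$$H\le C\min\{N^2/Q,\ N^{1-s}Q^{-1/2}\}\le CQ^{-s/(s+1)}\le C\ell\Psi_0,$$

$$\epsilon^2\le C\ell T/(nD)\le C\ell T^{1-2s}\le C\ell\Psi_0.$$

As $K\epsilon^2\le\epsilon^2+2H$, the sum over the blocks is at most $C\ell^8\Psi_0$. This completes the proof of Theorem 1. ∎

**The corollaries.** Corollary 1 follows from Theorem 1, because $\Psi_0\le n^{-\beta}$ and $\beta>\alpha$. The condition on $\delta$ ensures that $\Psi$ exceeds $n^{-\beta}$ by a power of $n$.

In Corollary 2, (6) gives $D\le1/T_0$, and hence $\Psi_0=n^{-\beta}$. Thus $D\le1/T$, and Case 1 applies. If $\Psi<(nM)^{-\alpha}$, then $(nM)^{1/(2s+1)}>1/D\ge T_0$, so $(nM)^{-\alpha}<n^{-\beta}$. Therefore $\Psi$ may be replaced by $(nM)^{-\alpha}$ in both bounds. Finally, $\beta/\alpha-1=1/(4r^2+10r+5)$. ∎

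**The upper bounds in Theorem 2.** Use the design of Case 1 in a single order, with $T\asymp n^{1/(2s+1)}$. Estimate each $x_k$ by the mean of the observations attached to $k$. This estimate is linear, and the first inequality of (14) holds on all of $\mathcal F_r$. By (2),

$$MISE(\hat f)\le C\big(T^2/n+(T\ell/n)^2+T^{1-2s}\big)\le Cn^{-\alpha}.\qquad∎$$

## 6. Concluding Remarks

Under the decay condition alone, the rate announced in [11] cannot be improved. Under the spectral condition (V) it remains optimal for deterministic designs of low discrepancy, while clumping or shuffling the points improves it by a power of $n$.

The term $\Psi$ is a worst-case effect. The noise that produces it depends on $n$ and on the list of designs, although not on the signal or on the design actually drawn. It is the sum of a Gaussian vector and a bounded vector, so heavy tails play no part, but it need not be stationary.

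The sites and permutations were obtained by an existence argument, and the algorithm uses $r$, $L$ and $\sigma$. We have not optimized the logarithmic factor multiplying $\Psi_0$. Designs that depend on earlier observations are not covered by our bounds.

## References:

[1] R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete*, 44:159–175, 1978.

[2] R. Averkamp and C. Houdré. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*, 33:2164–2193, 2005.

[3] E. Belitser. Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286, 2015.

[4] J. Bourgain, J. Lindenstrauss, and V.D. Milman. Minkowski sums and symmetrizations. *Lecture Notes in Math.*, 1317:44–66, 1988.

[5] E.J. Candès and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Information Theory*, 52:5406–5425, 2006.

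[6] E. Carlen, E.H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 13:1–18, 2006.

[7] I. Csiszár and P. Narayan. Capacity of the Gaussian arbitrarily varying channel. *IEEE Trans. Information Theory*, 37:18–26, 1991.

[8] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, Philadelphia, 1992.

[9] D.L. Donoho and I.M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26:879–921, 1998.

[10] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, New York, 1974.

[11] M. Pawlak and E. Rafajłowicz. Quasi-random sequences for signal sampling and recovery. In *Proc. SampTA'09*, Marseille, 2009.

[12] M. Pawlak, E. Rafajłowicz, and A. Krzyżak. Postfiltering versus prefiltering for signal recovery from noisy samples. *IEEE Trans. Information Theory*, 49:3195–3212, 2003.

[13] M. Pawlak and U. Stadtmüller. Signal sampling and recovery under dependent noise. *IEEE Trans. Information Theory*, 53:2526–2541, 2007.

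[14] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61:1025–1045, 2008.

[15] J.W. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991, 2025.

[16] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108:363–369, 1990.

[17] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[18] Y. Yang. Nonparametric regression with dependent errors. *Bernoulli*, 7:633–655, 2001.
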